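# Cardinality Quantifiers in the Alternating Uniform One-Dimensional Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathrm{AUF}_1^-$ is a decidable, equality-free generalization of two-variable logic with relations of any arity and mixed blocks of quantifiers. We ask which of the quantifiers "there are at least $\lambda$ many", for infinite $\lambda$, and their duals can be added to it. We require every block either to end with an existential quantifier or to have only ordinary universal quantifiers before its last position. For a regular cardinal $\kappa$, adding both $\kappa$ and $\kappa^+$ keeps satisfiability NExpTime-complete. This covers "infinitely many" together with "uncountably many". With $\aleph_m$ and $\aleph_{m+d}$, for finite $m$ and finite $d\ge2$, there is a sentence whose satisfiability is independent of ZFC. Here we assume that ZFC is consistent and, for $d=2$, that it is consistent with an instance of Chang's conjecture. For a simpler class of blocks, which still captures equality-free two-variable logic, all the cardinals $\aleph_0,\aleph_1,\ldots$ can be used together within NExpTime.

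## 1 Introduction

The two-variable fragment $\mathrm{FO}^2$ has the exponential model property and a NExpTime-complete satisfiability problem [7]. Hella and Kuusisto [8] extended it to relations of higher arity by introducing the uniform one-dimensional fragment $\mathrm{UF}_1$, which has the same complexity [13]. Its quantifiers come in blocks that leave at most one variable free, and each block is purely universal or purely existential.

Kieroński [12] showed that, without equality, a block may mix the two kinds of quantifier if its last quantifier is existential. The resulting logic $\mathrm{AUF}_1^-$ is still NExpTime-complete (see also [5]). The bound was later extended to Maslov's class $\overline{\mathrm K}$ [6], which stays decidable with one equivalence relation [4]. All of these logics have the finite model property.

The construction in [12] uses the last existential quantifier to give each instance of a conjunct its own set of elements. This idea hardly depends on what the earlier quantifiers mean. It is therefore natural to ask *which other quantifiers can be mixed into the blocks*. Finite counting already makes $\mathrm{UF}_1$ with equality undecidable [13]. We consider Mostowski's quantifiers [16] for infinite cardinals $\lambda$: $\exists^\lambda$ means "for at least $\lambda$ elements", and $\forall^\lambda$ means "for all but fewer than $\lambda$ elements".

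In full first-order logic, $\exists^{\aleph_0}$ characterizes the standard model of arithmetic, while $\exists^{\aleph_1}$ has a complete axiomatization [11]. Problems involving two cardinals are sensitive to set theory. A gap of two can express the existence of Kurepa trees (see [2]), and transfer from $(\aleph_1,\aleph_0)$ to $(\aleph_2,\aleph_1)$ may fail [15]. On the decidable side, the closest result we know is that of Benedikt, Kostylev and Tan [1]. It covers $\mathrm{FO}^2$ with equality, periodic counting and $\exists^{\aleph_0}$, but does not treat higher arities or uncountable thresholds.

Uniform sentences can say a good deal about infinite cardinals. Consider

$$\forall xyz\,\bigl(R_1(x,y,z)\vee R_2(x,y,z)\vee R_3(x,y,z)\bigr)\ \wedge\ \forall yz\,\forall^{\aleph_0}x\,\neg R_1(x,y,z)$$
$$\wedge\ \forall xz\,\forall^{\aleph_0}y\,\neg R_2(x,y,z)\ \wedge\ \forall xy\,\forall^{\aleph_0}z\,\neg R_3(x,y,z).$$

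By a theorem of Sierpiński and Kuratowski [17, 14], this sentence has a model over a nonempty set $A$ exactly when $|A|\le\aleph_1$.

Write $\mathrm{AUF}_1^-(\Gamma)$ for the extension, defined in Section 2, by the quantifiers $\exists^\lambda,\forall^\lambda$ with $\lambda\in\Gamma$. We prove the following.

- For regular $\kappa$, satisfiability for $\mathrm{AUF}_1^-(\{\kappa,\kappa^+\})$ is NExpTime-complete, and the answer does not depend on $\kappa$ (Theorem 2(a)).
- If $\Gamma$ contains $\aleph_m$ and $\aleph_{m+d}$ with $m<\omega$ and $2\le d<\omega$, then the satisfiability of an explicit sentence is independent of ZFC (Theorem 8). This needs only the consistency of ZFC when $d\ge3$, and the consistency of an instance of Chang's conjecture when $d=2$.
- If every block is a string of ordinary universal quantifiers followed by one $\forall^\lambda$ or by existential quantifiers only, then satisfiability is NExpTime-complete even for $\Gamma=\{\aleph_0,\aleph_1,\ldots\}$ (Theorem 2(b)).

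The first two items cover every $\Gamma\subseteq\{\aleph_0,\aleph_1,\ldots\}$. The third shows that alternation is what causes the independence. For $d=2$, one block $\forall\forall\exists\forall\exists$ is enough.

Our main tool is a version of the satisfaction forests of [12] whose elements carry *ranks*. Like the positions of the satisfiability game of [6], its nodes describe abstract tuples rather than elements of a fixed domain. We also use the extension functions of [12] and the technique of copying facts from pattern elements [12, 5]. Lemmas 4 and 5 adapt the two halves of the Kuratowski–Sierpiński theorem.

## 2 Preliminaries

### 2.1 Notation and terminology

We work in ZFC. Signatures are relational and there is no equality. The constants $\top,\bot$ are allowed. We write $[k]$ for $\{1,\ldots,k\}$.

A *1-type* is a maximal consistent set of literals in one variable. For a structure $\mathfrak A$ and a 1-type $\alpha$, let $A_\alpha$ be the set of elements realizing $\alpha$. As in [12], a *pre-structure* on a finite set $H$ assigns truth values to the facts that mention all elements of $H$ or exactly one of them. A tuple *lists* $H$ if its set of entries is $H$; repetitions are allowed.

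Throughout, $\kappa$ is an infinite regular cardinal, and

$$\kappa_0=1,\qquad \kappa_1=\kappa,\qquad \kappa_{i+1}=\kappa_i^+\quad(i\ge1).$$

Thus $\kappa_i$ is regular for $i\ge1$. We abbreviate $\exists^{\kappa_i},\forall^{\kappa_i}$ to $\exists_i,\forall_i$, and call $i$ the *index* of the quantifier. The ordinary quantifiers are $\exists=\exists_0$ and $\forall=\forall_0$. Every $\exists_i$ is called existential. Algorithms receive formulas written with indices, in unary or binary.

### 2.2 Logics

A nonempty sequence of quantifiers is an *admissible block* if it ends with an existential quantifier or has the form $\forall\cdots\forall\,\forall_i$. In the second form only the last index may be positive. The reason is that $\forall_i$, for $i>0$, hides an existential choice of a small set of exceptions. A block such as $\forall\,\forall_i\,\forall$ thus resembles $\forall\exists\forall$, which $\mathrm{AUF}_1^-$ excludes.

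For $\Gamma\subseteq\{\kappa_1,\kappa_2,\ldots\}$, the logic $\mathrm{AUF}_1^-(\Gamma)$ is the least set $\mathcal F$ of formulas with the following properties.

- $\mathcal F$ contains all literals with at most one variable and is closed under $\wedge$ and $\vee$.
- Let $\psi$ be a positive Boolean combination of members of $\mathcal F$ with free variables among $x_0,\ldots,x_k$ and of literals whose variables are exactly $x_0,\ldots,x_k$. Then each of $Q_0x_0\ldots Q_kx_k\,\psi$ and $Q_1x_1\ldots Q_kx_k\,\psi$ is in $\mathcal F$, provided its block is admissible and uses only cardinals from $\Gamma\cup\{1\}$.

For $\Gamma=\emptyset$ this is $\mathrm{AUF}_1^-$. Implications with quantifier-free premises are used as abbreviations.

A block is *simple* if it has the form $\forall\cdots\forall\,\forall_i$ or $\forall\cdots\forall\,\exists_{i_1}\cdots\exists_{i_p}$, where the initial string may be empty. A formula is simple if it can be built using only simple blocks. Blocks of length one are simple. Hence every equality-free two-variable sentence with the quantifiers $\exists_i,\forall_i$ is simple once put in negation normal form.

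### 2.3 Normal form

A sentence is in *normal form* if it is a conjunction of *existential conjuncts* and *universal conjuncts*, of the respective shapes

$$Q_1x_1\ldots Q_{k-1}x_{k-1}\,\exists_i x_k\ \psi\qquad\text{and}\qquad \forall x_1\ldots\forall x_{k-1}\,\forall_i x_k\ \psi .$$

Here $k\ge1$, the formula $\psi$ is quantifier-free, and each atom contains either one variable or all of $x_1,\ldots,x_k$.

**Lemma 1.** *A nondeterministic polynomial-time procedure, independent of $\kappa$, turns a sentence $\varphi$ into a normal form sentence, so that $\varphi$ is satisfiable iff some output is. It preserves simplicity and does not increase the largest index.*

*Proof.* Let $n$ be the largest index in $\varphi$. Guess the values of the nullary atoms. Guess $m\le n$, and add the conjunct $\exists_m x\,\top$ and, if $m<n$, the conjunct $\forall_{m+1}x\,\bot$.

In models of these conjuncts, $\exists_i$ always yields false and $\forall_i$ always yields true when $i>m$. Quantifiers of index at most $m$ preserve both $\top$ and $\bot$. So a subformula whose block has an index above $m$ can be replaced by a truth constant, determined by the leftmost such quantifier.

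Now proceed as in [12], repeatedly taking an innermost subformula $\chi=\bar Q\bar x\,\psi$ formed by a block.

- If $\chi$ has a free variable $y$, replace it by $P(y)$, with $P$ fresh, and add the conjunct $\forall y\,\bar Q\bar x\,(\neg P(y)\vee\psi)$. Since $\bar Q\bar x\,\top$ holds, this conjunct is equivalent to $\forall y\,(P(y)\to\chi)$.
- If $\chi$ is a sentence, either replace it by $\bot$, or replace it by $\top$ and add $\chi$ as a conjunct.

All quantifiers are monotone and $\chi$ occurs positively, so each new sentence implies the previous one. Conversely, a model of the previous sentence determines the right choice, or the interpretation of $P$ as the set defined by $\chi$. Prefixing $\forall$ preserves admissibility and simplicity. Finally, what remains of $\varphi$ evaluates to a truth constant $c$, which we write as $\forall x\,c$. ∎

## 3 Decidability

**Theorem 2.** *Let $\kappa$ be an infinite regular cardinal. Satisfiability is NExpTime-complete for*

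*(a) the sentences of $\mathrm{AUF}_1^-(\{\kappa,\kappa^+\})$;*

*(b) the simple sentences of $\mathrm{AUF}_1^-(\{\kappa_1,\kappa_2,\ldots\})$.*

*In both cases a sentence, written with indices, is satisfiable for one regular $\kappa$ iff it is satisfiable for all regular $\kappa$.*

For the proof, fix a normal form sentence $\varphi$. Let $n$ be its largest index and $K$ the length of its longest block.

### 3.1 Ranked satisfaction forests

Let $T$ be a nonempty set of 1-types and let $s:T\to\{0,\ldots,n\}$. We think of $\alpha$ as having $\kappa_{s(\alpha)}$ realizations if $s(\alpha)>0$, and fewer than $\kappa$ otherwise.

A *ranking* of a finite set $H$ is a function $r:H\to\mathbb N$ that takes no positive value twice. A *ranked set* is a finite set $H$ with a function $\mathrm{tp}:H\to T$ and a ranking $r$ such that $r(h)\le s(\mathrm{tp}(h))$ for all $h$. Informally, an element of rank $i>0$ can be varied in $\kappa_i$ ways while the other elements stay fixed.

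A pre-structure $\mathfrak H$ on a nonempty ranked set $H$ is *compatible* if it gives each $h$ the 1-type $\mathrm{tp}(h)$ and meets the following condition. For every universal conjunct $\forall x_1\ldots\forall x_{k-1}\forall_i x_k\,\psi$ and every tuple $c_1,\ldots,c_k$ listing $H$, we have $\mathfrak H\models\psi(\bar c)$ whenever

$$i=0,\qquad\text{or}\qquad c_k\notin\{c_1,\ldots,c_{k-1}\}\ \text{ and }\ r(c_k)\ge i .$$

A *ranked tree* for an existential conjunct $Q_1x_1\ldots Q_kx_k\,\psi$ has levels $0,\ldots,k$. A node at level $j$ is labelled with a ranked set $H\subseteq[j]$ and a tuple $\bar h=h_1,\ldots,h_j$ listing $H$. The root has the empty label. Nodes at level $k$ are called *final*. The tree must satisfy three conditions. In the first two, $(H,\bar h)$ labels a node at level $j<k$, its ranking is $r$, and $h$ denotes the new element $j+1$.

**(T1)** If $Q_{j+1}=\forall_i$, the node has exactly the following children.

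- If $i=0$, there is a *repeating* child $(H,\bar hg)$ for each $g\in H$.
- There is a *fresh* child $(H',\bar hh)$ for each ranked set $H'=H\cup\{h\}$ that keeps the types of $H$ and whose ranking $r'$ satisfies $r'\le r$ on $H$ and $r'(h)\ge i$.

**(T2)** If $Q_{j+1}=\exists_i$, the node has one child $(H\cup\{h\},\bar hh)$. The types of $H$ are kept, and $h$ has some type $\alpha$ with $s(\alpha)\ge i$. The ranking is given by $r'(h)=i$ and, for $g\in H$,

$$r'(g)=\begin{cases}r(g)&\text{if } r(g)>s(\alpha),\\ 0&\text{otherwise.}\end{cases}$$

**(T3)** Each final node $(H,\bar h)$ carries a compatible pre-structure satisfying $\psi(\bar h)$.

The idea behind (T2) is that a witness chosen among $\kappa_{s(\alpha)}$ elements can encode every element of rank at most $s(\alpha)$. Once the witness is fixed, those elements can no longer vary.

A *ranked satisfaction forest* for $\varphi$ consists of $T$, $s$ and one ranked tree for each existential conjunct, such that:

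**(F)** Every nonempty ranked set with at most $K$ elements has a compatible pre-structure.

This is a finite object, and its definition does not mention $\kappa$.

**Proposition 3.** *If $\varphi$ has a ranked satisfaction forest, then it has a model. The converse holds if $n\le2$ or $\varphi$ is simple.*

### 3.2 Some infinite combinatorics

Consider maps from a finite set $H$ to a set $A$. For $h\in H$, an *$h$-line* is a maximal set of maps that agree outside $h$. We write $a[h\mapsto b]$ for the extension of $a$ to a new argument $h$.

Let $r$ be a ranking of $H$. A set $S$ of maps is *$r$-thin* if $S=\bigcup_{h\in H}S_h$, where each $h$-line meets $S_h$ in fewer than $\kappa_{r(h)}$ points. In particular $S_h=\emptyset$ when $r(h)=0$. Otherwise $S$ is *$r$-thick*. For $H=\emptyset$, the set containing the empty map is thick.

**Lemma 4.**

1. *Subsets and finite unions of $r$-thin sets are $r$-thin. An $r$-thick set is $r'$-thick for every ranking $r'\le r$.*
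2. *Let $S$ be $r$-thick and $h\notin H$. Let $X\subseteq A$ satisfy $|X|<\kappa_{r(g)}$ whenever $r(g)>0$. For $a\in S$ let $W_a\subseteq X$ have at least $\kappa_i$ elements. Then $S'=\{a[h\mapsto b]:a\in S,\ b\in W_a\}$ is $r[h\mapsto i]$-thick.*
3. *A box $\prod_{h\in H}X_h$ with $|X_h|\ge\kappa_{r(h)}$ for all $h$ is $r$-thick.*

*Proof.* Part 1 is immediate.

For part 2, suppose that sets $S'_h$ and $S'_g$ ($g\in H$) show $S'$ to be thin. Let $S_g$ consist of the restrictions to $H$ of the members of $S'_g$. For each $a\in S$, some $b\in W_a$ has $a[h\mapsto b]\notin S'_h$. So the sets $S_g$ cover $S$. If $r(g)=0$, then $S_g$ is empty. Otherwise a $g$-line meets $S_g$ in a union of $|X|$ sets of size below $\kappa_{r(g)}$. By regularity this union has size below $\kappa_{r(g)}$. Thus $S$ is thin, a contradiction.

For part 3, shrink each $X_h$ to size exactly $\kappa_{r(h)}$. Starting with the empty map, add the coordinates in order of non-increasing rank, using part 2. ∎

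For an arbitrary function $r:H\to\mathbb N$, call $S$ *$r$-bounded* if, for every $h$, each $h$-line meets $S$ in fewer than $\kappa_{r(h)+1}$ points. Finite unions of $r$-bounded sets are $r$-bounded.

**Lemma 5.** *An $r$-bounded set can be written as $\bigcup_{r'}S^{r'}$, where $r'$ ranges over the rankings with $r'\le r$ and each $S^{r'}$ is $r'$-bounded.*

*Proof.* We use induction on $\sum_h r(h)$. If $r$ is a ranking, there is nothing to do. Otherwise take $g\ne h$ with $r(g)=r(h)=i>0$.

Fix the values at all other coordinates. The maps in our set with these values form the edges of a bipartite graph, with values at $g$ on one side and values at $h$ on the other. All degrees are at most $\kappa_i$, so each component has at most $\kappa_i$ vertices. Well-order each component in type at most $\kappa_i$. Put an edge in $S_1$ if its $g$-end precedes its $h$-end, and in $S_2$ otherwise. Do this for every choice of the fixed values.

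Each $g$-line meets $S_1$ in fewer than $\kappa_i$ points. So $S_1$ remains bounded when $r(g)$ is lowered by one. The same holds for $S_2$ and $h$. Apply the induction hypothesis to both sets, and merge the pieces that have the same ranking. ∎

We also need the extension functions of [12, Section 3.2.2], obtained there from Hall's theorem. We add the value $\mathit{ext}(\emptyset)=\{1\}$.

**Lemma 6** ([12]). *There is an injective function $\mathit{ext}$ that assigns to each $L\subseteq[2K]$ with $|L|<K$ a subset of $[2K]$ obtained by adding one new element to $L$.*

### 3.3 Extracting a forest from a model

Let $\mathfrak A\models\varphi$, and assume that $n\le2$ or $\varphi$ is simple. Let $T$ be the set of realized 1-types. Let $s(\alpha)$ be the largest $i\le n$ with $|A_\alpha|\ge\kappa_i$.

A map $a$ from a ranked set $H$ to $A$ is *typed* if $a(h)\in A_{\mathrm{tp}(h)}$ for all $h$. It need not be injective. It defines a pre-structure $\mathfrak H_a$ on $H$, in which $R(\bar c)$ holds iff $\mathfrak A\models R(a\bar c)$. If $\psi$ is the matrix of a conjunct and $\bar c$ lists $H$, then $\mathfrak H_a\models\psi(\bar c)$ iff $\mathfrak A\models\psi(a\bar c)$.

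**Claim 7.** *Every thick set of typed maps on a nonempty ranked set $H$ contains a map $a$ for which $\mathfrak H_a$ is compatible.*

*Proof.* Compatibility imposes finitely many requirements, and those with $i=0$ hold for every $a$. Consider a requirement with $i>0$. Then $c_k$ occurs only once in $\bar c$, and $r(c_k)\ge i$. Since $\mathfrak A$ satisfies the conjunct, each $c_k$-line contains fewer than $\kappa_i\le\kappa_{r(c_k)}$ maps violating the requirement. So the maps violating some requirement form a thin set. ∎

The set of all typed maps on $H$ is thick by Lemma 4(3). Claim 7 therefore gives (F).

We build the tree for $Q_1x_1\ldots Q_kx_k\,\psi$ from the root. To a node $(H,\bar h)$ at level $j$ we attach a thick set $S$ of typed maps such that

$$\mathfrak A\models Q_{j+1}x_{j+1}\ldots Q_kx_k\ \psi(a\bar h,x_{j+1},\ldots,x_k)\qquad\text{for all }a\in S.$$

The root gets the set containing the empty map. For $j<k$, call $b\in A$ *good for $a$* if the displayed formula holds with its first quantifier removed and $b$ substituted for $x_{j+1}$.

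*Existential step.* Let $Q_{j+1}=\exists_i$. Since $T$ is finite, for each $a\in S$ some $A_\alpha$ contains at least $\kappa_i$ good elements. By Lemma 4(1), we may shrink $S$ to a thick set on which one $\alpha$ works throughout. Then $s(\alpha)\ge i$, and we use this $\alpha$ in (T2).

The set $S$ remains thick for the lowered ranks $r'$. If $r'(g)>0$ for some $g\in H$, then $s(\alpha)<r'(g)\le n$, so $|A_\alpha|<\kappa_{r'(g)}$. Apply Lemma 4(2), with $X=A_\alpha$ and with $W_a$ the set of good elements of $A_\alpha$. This gives the set for the child.

*Universal step.* Let $Q_{j+1}=\forall_i$. Repeating children inherit $S$. Consider a fresh child with ranking $r'$, whose new element $h$ has type $\alpha$ and rank $t\ge i$. Let $W_a$ be the set of elements of $A_\alpha$ that are good for $a$. Then $|A_\alpha|\ge\kappa_t$ and $|A_\alpha\setminus W_a|<\kappa_i$. Attach to the child the set

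$$S'=\{a[h\mapsto b]:a\in S,\ b\in W_a\}.$$

We must show that $S'$ is $r'$-thick.

If $\varphi$ is simple, then $Q_1,\ldots,Q_{j+1}$ are all ordinary universal quantifiers. By induction, $S$ and $S'$ consist of all typed maps, and Lemma 4(3) applies.

Suppose instead that $n\le2$. The set $S$ is thick for the restriction of $r'$ to $H$. There are two cases.

- *Every positive value of $r'$ on $H$ exceeds $t$.* Choose $X\subseteq A_\alpha$ of size $\kappa_t$. Each $W_a\cap X$ has size $\kappa_t$, so Lemma 4(2) applies.
- *Some $g\in H$ has $0<r'(g)<t$.* Then $r'(g)=1$, $t=2$, and all other ranks are $0$. By thickness, some $g$-line contains a set $S_0\subseteq S$ of size $\kappa_1$. The set $W=\bigcap_{a\in S_0}W_a$ omits at most $\kappa_1$ elements of $A_\alpha$, so $|W|\ge\kappa_2$. Thus $S'$ contains the box $S_0\times W$, which is thick by Lemma 4(3).

At final nodes, Claim 7 supplies the pre-structures required by (T3). This proves the second statement of Proposition 3.

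### 3.4 From a forest to a model

Now suppose that a ranked satisfaction forest is given. Here $n$ is arbitrary and $\varphi$ need not be simple.

**Domain.** A *tag* is a pair consisting of a node of the forest and a linear order on its ranked set. Let $\Theta$ be a finite nonempty set containing all tags. Put

$$B_\alpha=\{\alpha\}\times\kappa_{s(\alpha)}\times[2K]\times\Theta,\qquad B=\bigcup_{\alpha\in T}B_\alpha .$$

The elements of $B_\alpha$ will have 1-type $\alpha$, and typed maps into $B$ are defined accordingly. Note that $|B_\alpha|<\kappa_{s(\alpha)+1}$. The third coordinate of an element is its *layer*. Fix a linear order on $B$.

**Realizing the nodes.** To each node $v$, with ranked set $H$ and ranking $r$, we assign an $r$-bounded set $S_v$ of injective typed maps $H\to B$. Roots get the set containing the empty map.

Let $v$ be a non-final node at level $j$. Say that $b\in B$ *continues* $a\in S_v$ if, for some child $v'$, some $a'\in S_{v'}$ extends $a$ and sends the last entry of the tuple of $v'$ to $b$. We will ensure:

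> (∗) For every $a\in S_v$: if $Q_{j+1}=\forall_i$, fewer than $\kappa_i$ elements fail to continue $a$; if $Q_{j+1}=\exists_i$, at least $\kappa_i$ elements continue $a$.

Let $Q_{j+1}=\forall_i$. Repeating children get $S_v$. For each $\alpha\in T$, consider all injective maps $a[h\mapsto b]$ with $a\in S_v$ and $b\in B_\alpha$. They form an $r[h\mapsto s(\alpha)]$-bounded set, which we split by Lemma 5. A piece with $r'(h)\ge i$ goes to the fresh child determined by $\alpha$ and $r'$. The other pieces are discarded.

If $i=0$, nothing is discarded and every element continues $a$. If $i>0$, each of the finitely many discarded pieces contains fewer than $\kappa_{r'(h)+1}\le\kappa_i$ extensions of $a$. The only other elements that may fail to continue $a$ lie in its finite range. So (∗) holds.

Let $Q_{j+1}=\exists_i$. Let $v'$ be the child, let $\alpha$ be the type of its new element $h$, and put $p=s(\alpha)$. Let $G=\{g\in H:0<r(g)\le p\}$. Join two distinct members of $S_v$ if they lie on a common $g$-line with $g\in G$. If $p=0$, this graph has no edges. If $p>0$, its degrees, and hence the sizes of its components, are at most $\kappa_p$. In both cases it has a proper colouring $c:S_v\to\kappa_p$.

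Since $i\le p$, there are pairwise disjoint sets $Y_\gamma\subseteq\kappa_p$, for $\gamma<\kappa_p$, each of size $\kappa_i$. For $a\in S_v$ define:

- $L_a$, the set of layers met by the range of $a$;
- $\ell_a$, the element of $\mathit{ext}(L_a)\setminus L_a$;
- $t_a$, the tag consisting of $v$ and the order that $a$ induces on $H$ from the order of $B$.

Put

$$S_{v'}=\{a[h\mapsto(\alpha,\xi,\ell_a,t_a)]:a\in S_v,\ \xi\in Y_{c(a)}\}.$$

These maps are injective because $\ell_a\notin L_a$, and (∗) holds. To check boundedness, note first that an $h$-line meets $S_{v'}$ in at most $\kappa_i$ points. For $g\in G$, a $g$-line meets it in at most one point, because adjacent maps use disjoint sets $Y_\gamma$. The remaining coordinates keep their ranks and inherit their bounds from $S_v$.

**Uniqueness of ranges.** A set $D\subseteq B$ is the range of $a'\in S_{v'}$ for at most one pair $(v',a')$ with $v'$ final. Indeed, the last quantifier is existential, so $a'$ arises from some $a\in S_v$ by the preceding formula. The set of layers met by $D$ is $\mathit{ext}(L_a)$, which determines $L_a$ and $\ell_a$. The element $a'(h)$ is then the only element of $D$ in layer $\ell_a$. Its tag gives $v$, hence $v'$, and an order on $H$. Finally, $a$ is the unique order-preserving bijection from $H$ onto the rest of $D$.

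**Defining the relations.** A *template* consists of a ranked set $H$, a compatible pre-structure on it, and a set $S$ of injective typed maps $H\to B$ that is bounded for its ranking. We use finitely many templates, of two kinds.

- Each final node $v$ gives a template, formed from $S_v$ and the pre-structure in (T3).
- For each $m\in[K]$ and each $\mathrm{tp}:[m]\to T$, the set of all injective typed maps on $[m]$ is $(s\circ\mathrm{tp})$-bounded. Split it by Lemma 5. Each piece gives a template, with a pre-structure supplied by (F).

Every nonempty $D\subseteq B$ with $|D|\le K$ is the range of a map in some template. Choose such a template and map, of the first kind if possible, and copy the pre-structure to $D$ along the map. Pre-structures on different sets share only facts about single elements, and on these they agree. Declare all remaining facts false. This defines $\mathfrak B$.

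### 3.5 Correctness

Consider an existential conjunct $Q_1x_1\ldots Q_kx_k\,\psi$. By uniqueness of ranges and (T3), we have $\mathfrak B\models\psi(a\bar h)$ for each final node $v$ of its tree and each $a\in S_v$. Induction towards the root, using (∗), shows that $\mathfrak B$ satisfies the conjunct.

Consider a universal conjunct $\forall x_1\ldots\forall x_{k-1}\forall_i x_k\,\psi$. If $i=0$, it holds by compatibility. Let $i>0$, and fix $\bar b\in B^{k-1}$, with set of entries $D_0$. Suppose that $b\notin D_0$ and $\psi(\bar b,b)$ fails. Take the template and the map $a\in S$ chosen for $D_0\cup\{b\}$, and let $h=a^{-1}(b)$. Compatibility forces $r(h)<i$.

There are finitely many possibilities for the template, for $h$, and for the bijection $H\setminus\{h\}\to D_0$ given by $a$. Each possibility specifies one $h$-line, which meets $S$ in fewer than $\kappa_{r(h)+1}\le\kappa_i$ points. As $D_0$ is finite, $\psi(\bar b,b)$ fails for fewer than $\kappa_i$ elements $b$. Hence $\mathfrak B\models\varphi$, and Proposition 3 is proved.

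*Proof of Theorem 2.* Apply Lemma 1. Then guess a ranked satisfaction forest, together with pre-structures witnessing (F) for the ranked sets on $[1],\ldots,[K]$.

There are at most $2^{|\varphi|}$ 1-types and at most $K(|T|(n+1))^K$ such ranked sets. Each tree has depth at most $K$ and branching at most $K+|T|(n+1)^K$. A pre-structure specifies at most $|\varphi|K^{|\varphi|}$ facts. So the guess has size $2^{\mathrm{poly}(|\varphi|)}$ and can be checked within the same bound.

The procedure is correct by Proposition 3, and it does not depend on $\kappa$. The lower bound is inherited from equality-free $\mathrm{FO}^2$, as in [12]. ∎

## 4 Independence with non-consecutive cardinals

We use the following instance of Chang's conjecture, usually written $(\kappa^{++},\kappa^+)\twoheadrightarrow(\kappa^+,\kappa)$.

> $\mathrm{CC}(\kappa)$: every structure in a countable language with universe $\kappa_3$ has an elementary substructure $M$ with $|M|=\kappa_2$ and $|M\cap\kappa_2|=\kappa_1$.

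Silver proved $\mathrm{CC}(\aleph_0)$ consistent relative to an $\omega_1$-Erdős cardinal (see [10]). Each $\mathrm{CC}(\aleph_m)$ is consistent relative to a huge cardinal (see [3]).

**Theorem 8.** *Let $m\ge0$ and $d\ge2$ be integers. Assume that ZFC is consistent and, if $d=2$, that $\mathrm{ZFC}+\mathrm{CC}(\aleph_m)$ is consistent. Then there is a sentence of $\mathrm{AUF}_1^-(\{\aleph_m,\aleph_{m+d}\})$ whose satisfiability is neither provable nor refutable in ZFC. Moreover, no algorithm can be proved in ZFC to decide satisfiability for this logic.*

Put $\kappa=\aleph_m$ and $n=d+1$, so that $\kappa_n=\aleph_{m+d}$. Let $\theta_n$ be the conjunction of the following sentences, where $\bar x=x_1,\ldots,x_n$.

1. $\forall_1x\,\neg P_0(x)\ \wedge\ \exists_n x\,P_n(x)$.
2. For $0\le i<n$, the sentence $\forall w\forall x\,\forall_1x'\,\neg F_i(w,x,x')$ and the sentence
$$\forall x\forall x'\exists w\,\bigl(P_{i+1}(x)\wedge P_{i+1}(x')\to P_i(w)\wedge(F_i(w,x,x')\vee F_i(w,x',x))\bigr).$$
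3. For $i\in[n]$, the ordinary universal closure of $\forall_1x_i\,\neg R_i(w,y,\bar x)$.
4. The sentence
$$\forall x_1\forall x_2\exists y\,\forall x_3\ldots\forall x_n\exists w\,\Bigl(P_1(y)\wedge\Bigl(P_n(x_1)\wedge\bigwedge_{i=2}^nP_i(x_i)\to\bigvee_{i=1}^n\bigl(P_{i-1}(w)\wedge R_i(w,y,\bar x)\bigr)\Bigr)\Bigr).$$

Only the indices $0$, $1$ and $n$ occur, and only the last conjunct is not simple. The sentence expresses the following principle about tuples $(y,\bar x)$ with $y<\kappa_1$, $x_1<\kappa_n$, and $x_i<\kappa_i$ for $i\ge2$.

> $(\star_n)$ There are a function $f:\kappa_n\times\kappa_2\to\kappa_1$ and sets of tuples $D_1,\ldots,D_n$ such that each $x_i$-line meets $D_i$ in fewer than $\kappa_i$ points, and every tuple $(f(x_1,x_2),\bar x)$ belongs to some $D_i$.

**Lemma 9.** *The sentence $\theta_n$ is satisfiable iff $(\star_n)$ holds.*

*Proof.* Take a model. Suppose that $|P_i|<\kappa_j$, where $i<n$ and $j\ge1$. By regularity, each set $X_x=\{x':F_i(w,x,x')\text{ for some }w\in P_i\}$ has size below $\kappa_j$. Any $x,x'\in P_{i+1}$ satisfy $x'\in X_x$ or $x\in X_{x'}$. So $P_{i+1}\times P_{i+1}$ is thin for the ranks $j,j+1$, and Lemma 4(3) gives $|P_{i+1}|<\kappa_{j+1}$.

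Starting from $|P_0|<\kappa_1$, we obtain $|P_i|<\kappa_{i+1}$ for all $i$. If $|P_i|<\kappa_i$ held for some $i\ge1$, we would obtain $|P_n|<\kappa_n$, contradicting item 1. Thus $|P_i|=\kappa_i$ for $i\ge1$.

Identify each $P_i$, for $i\ge1$, with $\kappa_i$. Let $f$ choose the witness $y$ in item 4. Let $D_i$ consist of the tuples for which $R_i(w,y,\bar x)$ holds for some $w\in P_{i-1}$. Item 3 and the bound $|P_{i-1}|<\kappa_i$ give the condition on lines, and item 4 gives the covering.

Conversely, assume $(\star_n)$. Take the domain $\kappa_n$ and let $P_i=\kappa_i$. A set of size below $\kappa_{i+1}$ is a union of sets of size below $\kappa$ indexed by $w\in P_i$: use one set if $i=0$, and sets with at most one element otherwise. Decompose the sets $\{x':x'\le x\}$, for $x<\kappa_{i+1}$, in this way to define $F_i$. Decompose the intersections of $D_i$ with the $x_i$-lines, using indices from $P_{i-1}$, to define $R_i$. The result is a model of $\theta_n$. ∎

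Two functions on $\kappa_2$ are *eventually different* if they agree only on a bounded subset of $\kappa_2$.

**Lemma 10.** *If there are $\kappa_n$ pairwise eventually different functions from $\kappa_2$ to $\kappa_1$, then $(\star_n)$ holds.*

*Proof.* Let the functions be $f_u$, for $u<\kappa_n$, and put $f(u,x)=f_u(x)$. For $3\le i\le n$ and $z<\kappa_i$, fix an injection $e^i_z:z\to\kappa_{i-1}$.

Given a tuple $(y,\bar x)$, write $u=x_1$ and $\bar z=x_3,\ldots,x_n$, and put $u_n=u$. For $i=n,\ldots,3$ in turn, do the following. If $x_i\le u_i$, put the tuple in $D_i$ and stop. Otherwise let $u_{i-1}=e^i_{x_i}(u_i)$. The ordinal $u_i<\kappa_i$ does not depend on $x_i$, so $D_i$ meets each $x_i$-line in fewer than $\kappa_i$ points.

Suppose that the process reaches $u_2$. For fixed $\bar z$, the partial map $u\mapsto u_2$ is an injection into $\kappa_2$. So at most $\kappa_1$ ordinals $v$ have $v_2<u_2$. Choose $\beta(u,\bar z)<\kappa_2$ above every point at which $f_u$ agrees with $f_v$ for such a $v$.

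If $x_2\le\beta(u,\bar z)$, put the tuple in $D_2$. This set meets each $x_2$-line in fewer than $\kappa_2$ points. If $x_2>\beta(u,\bar z)$ and $y=f_u(x_2)$, put the tuple in $D_1$. Two members of $D_1$ on one $x_1$-line would give $u,v$ with $v_2<u_2$ and $f_u(x_2)=f_v(x_2)$, contrary to the choice of $\beta(u,\bar z)$. All the required tuples are covered. ∎

Part (b) of the next lemma adapts the classical argument that Chang's conjecture excludes $\kappa_3$ eventually different functions.

**Lemma 11.** *The principle $(\star_n)$ fails if (a) $2^{\kappa_2}<\kappa_n$, or (b) $n=3$ and $\mathrm{CC}(\kappa)$ holds.*

*Proof.* Suppose that $f,D_1,\ldots,D_n$ witness $(\star_n)$.

(a) There are fewer than $\kappa_n$ functions from $\kappa_2$ to $\kappa_1$. Hence there are a set $U\subseteq\kappa_n$ of size $\kappa_1$ and a function $g$ with $f(u,\cdot)=g$ for all $u\in U$. The box $U\times\kappa_2\times\cdots\times\kappa_n$ is covered by the sets

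$$\{\bar x:(g(x_2),\bar x)\in D_1\}\qquad\text{and}\qquad\{\bar x:(y,\bar x)\in D_i\text{ for some }y<\kappa_1\}\quad(i\ge2).$$

The $i$-th of these meets each $x_i$-line in fewer than $\kappa_i$ points. This contradicts Lemma 4(3).

(b) By regularity, there are functions $p:\kappa_3\to\kappa_3$ and $q:\kappa_3\times\kappa_3\to\kappa_2$ such that

$$(y,u,x,z)\in D_3\ \Rightarrow\ z<p(u),\qquad (y,u,x,z)\in D_2\ \Rightarrow\ x<q(u,z).$$

Let $e:\kappa_3\times\kappa_3\to\kappa_2$ be such that each $e(z,\cdot)$ is injective on $z$. By $\mathrm{CC}(\kappa)$, take $M\subseteq\kappa_3$ closed under $p,q,e$, with $|M|=\kappa_2$ and $|M\cap\kappa_2|=\kappa_1$. For $z\in M$, the set $M\cap z$ injects into $M\cap\kappa_2$. So $M$ has order type $\kappa_2$.

Choose $x<\kappa_2$ above $M\cap\kappa_2$. Choose $y$ and a set $U\subseteq M$ of size $\kappa_1$ with $f(u,x)=y$ for all $u\in U$. Choose $z\in M$ above all $p(u)$ with $u\in U$.

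For $u\in U$, the tuple $(y,u,x,z)$ is not in $D_3$, by the choice of $z$. It is not in $D_2$, since $q(u,z)\in M\cap\kappa_2$. So these $\kappa_1$ tuples all belong to $D_1$. They lie on one $x_1$-line, a contradiction. ∎

*Proof of Theorem 8.* By Lemmas 9 and 11, $\theta_n$ is unsatisfiable under GCH when $d\ge3$, and under $\mathrm{CC}(\kappa)$ when $d=2$.

For the other direction, we recall the standard forcing that adds eventually different functions over a model of GCH (see [9] for the general facts used). A condition is a triple $(a,\delta,p)$, where $a\subseteq\kappa_n$, $|a|\le\kappa$, $\delta<\kappa_2$ and $p:a\times\delta\to\kappa$. A condition $(a',\delta',p')$ extends it if $a'\supseteq a$, $\delta'\ge\delta$, $p'\supseteq p$, and $p'(\cdot,\xi)$ is injective on $a$ whenever $\delta\le\xi<\delta'$.

Descending sequences of length at most $\kappa$ have lower bounds, obtained by taking unions. By GCH and the $\Delta$-system lemma, among any $\kappa_3$ conditions there are two with the same $\delta$ that agree on their common domain. Their union extends both. So the forcing preserves cardinals.

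Any condition can be extended by adding a given element to $a$, and by increasing $\delta$ to any larger ordinal below $\kappa_2$. A generic filter thus yields $\kappa_n$ pairwise eventually different functions from $\kappa_2$ to $\kappa_1$. By Lemmas 9 and 10, $\theta_n$ is satisfiable in the extension.

Finally, start with a countable model of set theory in which $\theta_n$ is unsatisfiable. Pass to its constructible universe and force as above. The natural numbers are unchanged, so every algorithm behaves as before, but $\theta_n$ has become satisfiable. Hence no algorithm is provably correct. ∎

## 5 Conclusions

Two consecutive cardinalities $\kappa,\kappa^+$, with $\kappa$ regular, can be added to the admissible blocks of $\mathrm{AUF}_1^-$ without raising the complexity of satisfiability. Below $\aleph_\omega$, and under the consistency assumptions of Theorem 8, this is the limit of what a provably correct algorithm can handle. With simple blocks, all the cardinals below $\aleph_\omega$ can be handled together.

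Theorem 8 does not assert undecidability in Turing's sense. We do not know whether an additional axiom, such as $V=L$, makes satisfiability for $\mathrm{AUF}_1^-(\{\aleph_0,\aleph_1,\ldots\})$ provably decidable. We have also not treated purely universal blocks with cardinality quantifiers in inner positions.

Singular cardinals would need a different notion of rank. For an infinite cardinal $\lambda$, the two-variable sentence

$$\exists^\lambda x\,\top\ \wedge\ \forall^\lambda x\,\neg P(x)\ \wedge\ \forall y\exists x\,(P(x)\wedge R(x,y))\ \wedge\ \forall x\forall^\lambda y\,\neg R(x,y)$$

is satisfiable exactly when $\lambda$ is singular. So regularity cannot be dropped from the transfer statement of Theorem 2.
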